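# An Exact Treatment of Sequential Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential decision problem with unobservable variables, $G$-computation rests on *simple stability* (sequential ignorability). Dawid and Constantinou showed that, if every variable is discrete, this follows without positivity from *extended stability* and *sequential irrelevance* in the interventional regime. We determine exactly when the deduction is valid for variables in arbitrary standard Borel spaces. The only obstruction is a *revealing action*, whose observational likelihood ratio, with and without conditioning on the unobservable variables, is infinite. The greatest possible departure from stability at a history equals the conditional probability that such an action has occurred. Discreteness can be dropped altogether for every non-randomized strategy. It can be dropped for every strategy if the observed actions have densities, or if responses depend continuously on the unobservable variables. We also give the exact criteria when irrelevance is assumed in the observational regime, or in both regimes, and bound the error of $G$-computation when irrelevance holds only approximately.

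**Keywords** Causal inference · Conditional independence · $G$-computation · Positivity · Stability

## 1 Introduction

Many medical conditions are managed by repeated adjustment of a treatment. A patient with diabetes, say, is seen at intervals. At each visit her blood glucose and weight are recorded, and her insulin dose is revised. A rule that turns the record to date into the next dose is a *dynamic treatment strategy*, and it is desirable to predict the performance of such a rule from records of routine care. The $G$-computation formula of Robins (1986) is designed for this purpose. It presupposes that each observation has the same distribution, given the recorded past, under the strategy as in routine care. In the decision-theoretic framework of Dawid and Didelez (2010), this property is called *simple stability*.

In routine care the dose may also depend on matters that go unrecorded, such as the patient's dislike of injections. One would expect these to be harmless if they have no bearing on later observations, an assumption known as *sequential irrelevance*. That expectation can be wrong, because irrelevance is an almost sure statement and the two regimes need not have the same null events. Two remedies are available. Dawid and Didelez (2010) impose a positivity condition that involves the unrecorded variables. Dawid and Constantinou (2014) need no positivity, but require every variable, recorded or not, to be discrete. This already excludes our example.

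Here we replace discreteness by a condition that is both necessary and sufficient, and calculate how far stability can fail in its absence. The condition holds automatically for every non-randomized strategy, and in every problem with discrete actions, however the other variables are distributed.

We set out notation in § 2 and examine simple stability in § 3. In § 4 we review what is known about sequential irrelevance, and introduce revealing actions. Section 5 contains the exact criterion, followed by sufficient conditions that are easy to apply. In § 6 we allow irrelevance to be approximate, and § 7 concludes. The Appendix shows that our conditions on the strategy and on the observational assignment of treatment are best possible.

## 2 A sequential decision problem

### 2.1 Notation and terminology

The variables arise in the order
$$L_1,U_1,A_1,\ \ldots,\ L_n,U_n,A_n,\ L_{n+1}\equiv Y.$$
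The $L_i$ are observable, the $U_i$ unobservable, and the $A_i$ are actions. The $L_i$ and $A_i$ together are the *domain variables*. Each variable takes values in a standard Borel space, and the sample space is the product of these spaces. With $\overline L_i=(L_1,\ldots,L_i)$, and so on, we put
$$G_i=(\overline L_i,\overline A_{i-1}),\qquad H_i=(G_i,A_i),\qquad X_i=(H_i,\overline U_i).$$
Thus $G_i$ and $H_i$ are the recorded histories just before and just after action $i$. The variables $H_0$, $\overline U_0$ and $U_{n+1}$ are constants. We write $g,h,u$ for values of $G_i,H_i,\overline U_i$, and identify a set of values of a variable with the event that the variable falls in it. The expectation of $V$ restricted to an event $C$ is written $\mathbb E(V;C)$.

A *kernel* is a measurable family of probability distributions. We use the distance $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The supremum may be confined to a countable generating algebra. Hence the distance between two kernels is measurable, and their almost sure equality can be checked one set at a time.

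### 2.2 Regimes

The indicator $\sigma$ distinguishes an observational regime $o$ from an interventional regime $s$, with distributions $P_o$ and $P_s$. The statement $V\perp\!\!\!\perp\sigma\mid V'$ means that, for each bounded measurable $f$, one function of $V'$ is a version of both $\mathbb E_o\{f(V)\mid V'\}$ and $\mathbb E_s\{f(V)\mid V'\}$ (Constantinou and Dawid 2017).

Throughout the paper we assume *extended stability*,
$$(L_{k+1},U_{k+1})\perp\!\!\!\perp\sigma\mid X_k\qquad(k=0,\ldots,n),\tag{1}$$
and that $s$ is a *control strategy*,
$$A_i\perp\!\!\!\perp\overline U_i\mid (G_i\,;\,s)\qquad(i=1,\ldots,n).\tag{2}$$

By (1), a single kernel $N_k(\cdot\mid h,u)$ gives the distribution of $(L_{k+1},U_{k+1})$ given $X_k$ in both regimes. Indeed, we can take the conditional distribution under $(P_o+P_s)/2$, since a version common to the two regimes is also a version under this mixture. Let $M_k(\cdot\mid h,u)$ be the $L_{k+1}$-marginal of $N_k$. We also fix versions of the following kernels:

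- $q_i(\cdot\mid g)$, the distribution of $A_i$ given $G_i$ in regime $s$, which by (2) also serves given $(G_i,\overline U_i)$;
- $p_i(\cdot\mid g,u)$ and $\tilde p_i(\cdot\mid g)$, the distributions of $A_i$ in regime $o$, given $(G_i,\overline U_i)$ and given $G_i$ respectively;
- $\pi^r_k(\cdot\mid h)$, the distribution of $\overline U_k$ given $H_k$ in regime $r\in\{o,s\}$.

The distribution of $L_{k+1}$ given $H_k$ in regime $r$ is then
$$K^r_k(\cdot\mid h):=\int M_k(\cdot\mid h,u)\,\pi_k^r(du\mid h).\tag{3}$$

### 2.3 Likelihood ratios

We use Doob's measurable form of the Lebesgue decomposition (see Kallenberg 2017, Ch. 1). For any two kernels $\mu_t,\nu_t$ into a standard Borel space, there is a jointly measurable $\ell(t,a)\in[0,\infty]$ such that, for every $t$,
$$\begin{aligned}\nu_t(\ell=\infty)&=0, &\qquad \mu_t&=\ell\,\nu_t\ \text{ on }\{\ell<\infty\},\\ \mu_t(\ell=0)&=0, &\qquad \nu_t&=\ell^{-1}\mu_t\ \text{ on }\{\ell>0\},\end{aligned}\tag{4}$$
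where $1/\infty=0$. We call $\ell$ the *likelihood ratio* of $\mu$ to $\nu$. No absolute continuity is presumed.

## 3 Simple stability

**Definition 3.1** There is *stability at stage $k$* if
$$L_{k+1}\perp\!\!\!\perp\sigma\mid H_k,\tag{5}$$
and *simple stability* if this holds for $k=0,\ldots,n$.

The case $k=0$ is contained in (1), so we take $1\le k\le n$ unless otherwise stated. Simple stability justifies $G$-computation whenever the distribution of the domain variables under $s$ is absolutely continuous with respect to that under $o$ (Dawid and Constantinou 2014, § 4.1).

Property (5) only constrains histories that can arise in both regimes. To make this precise, let $O_k$ be the set on which the likelihood ratio of the observational to the interventional distribution of $H_k$ is positive and finite. We call its members *common histories*. The two distributions of $H_k$ have the same null sets within $O_k$, so we can speak unambiguously of *almost all* common histories. Define
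$$d_k(h)=\|K^o_k(\cdot\mid h)-K^s_k(\cdot\mid h)\|.$$

**Lemma 3.1** *There is stability at stage $k$ if and only if $d_k(h)=0$ for almost all common histories $h$.*

*Proof* A common version of the conditional probability of $\{L_{k+1}\in B\}$ agrees almost everywhere on $O_k$ with both $K_k^o(B\mid\cdot)$ and $K_k^s(B\mid\cdot)$. This proves necessity. Conversely, take the kernel equal to $K^s_k$ where the likelihood ratio of $H_k$ is zero, and to $K^o_k$ elsewhere. By (4) it is a version in regime $o$. If $d_k$ vanishes almost everywhere on $O_k$, it is also a version in regime $s$. ∎

## 4 Sequential irrelevance

**Condition 4.1 (Sequential irrelevance)** There is *irrelevance at stage $k$ in regime $r$* if
$$L_{k+1}\perp\!\!\!\perp\overline U_k\mid(H_k\,;\,r).$$
Equivalently,
$$M_k(\cdot\mid X_k)=K_k^r(\cdot\mid H_k)\quad\text{a.s. }[P_r].\tag{6}$$
There is *sequential irrelevance in regime $r$* if this holds at every stage.

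Dawid and Didelez (2010, Theorem 6.2) obtain simple stability from sequential irrelevance in regime $o$ under *extended positivity*, that is, $P_s\ll P_o$ for all the variables jointly. Dawid and Constantinou (2014, Theorem 6.1) obtain it from sequential irrelevance in regime $s$ when all variables are discrete. We know of no later weakening of these hypotheses.

The measure-theoretic causal calculus of Forré (2021) and Chen (2026) does handle general variables, but it starts from separation in a causal graph. Omitting an arrow makes a kernel free of the corresponding argument everywhere, whereas (6) says nothing about a $P_r$-null set. The following variant of a counter-example of Dawid and Constantinou shows that the difference matters.

**Counter-example 4.1** Let $n=1$, with $L_1$ constant and $U$ uniform on $[0,1)$. In regime $s$, let $A$ be uniform and independent of $U$. In regime $o$, an independent coin toss sets $A=U$ with probability $\alpha$. Otherwise $A=U+V\pmod 1$, where $V$ is independently uniform on $[0,1-\gamma]$ and $0\le\gamma<1$. In both regimes let $Y$ be the indicator of $\{A=U\}$.

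Then (1) and (2) hold, and there is irrelevance in regime $s$, where $Y=0$ almost surely. But $A$ is uniform in both regimes and $P_o(Y=1\mid A)=\alpha$, so $d_1=\alpha$. The original counter-example has $\alpha=1$. If $0<\alpha<1$ and $\gamma=0$, stability fails even though extended positivity holds. ∎

### 4.1 Revealing and excluded actions

The trouble in this example is that, given $U$, the observed action falls with positive probability in a set that is null when $U$ is not given. In general, let $\ell_i(g,u,a)$ be the likelihood ratio of $p_i(\cdot\mid g,u)$ to $\tilde p_i(\cdot\mid g)$, and write $\ell_i$ for $\ell_i(G_i,\overline U_i,A_i)$.

**Definition 4.1** Action $i$ is *revealing* if $\ell_i=\infty$, and *excluded* if $\ell_i=0$. We put
$$R_k=\{\ell_i=\infty\text{ for some }i\le k\},\qquad Z_k=\{\ell_i=0\text{ for some }i\le k\},$$
$$\rho_k(h)=P_o(R_k\mid H_k=h),\qquad \zeta_k(h)=P_s(Z_k\mid H_k=h).$$

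An excluded action is one that the observed doctor would not have taken, knowing $\overline U_i$. The events $R_k$ and $Z_k$ are defined from the observational regime alone, and are the same for every strategy.

## 5 General case

### 5.1 The exact criterion

We first compare the null events of the two regimes. Let $\lambda_i(g,a)$ be the likelihood ratio of $\tilde p_i(\cdot\mid g)$ to $q_i(\cdot\mid g)$, and write $\lambda_i$ for $\lambda_i(G_i,A_i)$. By (4),
$$P_o(\lambda_i=0)=P_s(\lambda_i=\infty)=0.$$
For $i\le k$ these events are determined by $H_k$, so they meet $O_k$ in sets that are null in both regimes. We delete those sets from $O_k$ once and for all, so that
$$0<\lambda_i<\infty\quad\text{on }O_k\qquad(i\le k).\tag{7}$$
Define $W_k=\prod_{i\le k}\ell_i\lambda_i$ on $O_k\setminus R_k$, and $W_k=\infty$ on $O_k\cap R_k$. The next result takes the place of Lemma 6.1 of Dawid and Constantinou (2014), and is likewise proved by induction over the stages.

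**Lemma 5.1**

*(a) $P_s(O_k\cap R_k)=0$, and for every measurable $f\ge0$,*
$$\mathbb E_o\{f(X_k);\,O_k\setminus R_k\}=\mathbb E_s\{f(X_k)W_k;\,O_k\setminus R_k\}.\tag{8}$$

*(b) $P_o(Z_k)=0$, and every $P_o$-null event determined by $X_k$ meets $O_k\setminus Z_k$ in a $P_s$-null set.*

*Proof* (a) Fix $i\le k$ and $(g,u)$. The set of actions with $\ell_i=\infty$ and $\lambda_i>0$ is null for $\tilde p_i(\cdot\mid g)$, and hence, by (4), for $q_i(\cdot\mid g)$. By (2), $P_s(\ell_i=\infty,\lambda_i>0)=0$. With (7), this gives $P_s(O_k\cap R_k)=0$.

Next let $C_i=\{\ell_i<\infty,\ 0<\lambda_i<\infty\}$. On the corresponding set of actions, two applications of (4) give
$$p_i(da\mid g,u)=\ell_i(g,u,a)\,\lambda_i(g,a)\,q_i(da\mid g).\tag{9}$$
We claim that, for every $j$ and every measurable $f\ge0$,
$$\mathbb E_o\Big\{f(X_j);\,\bigcap_{i\le j}C_i\Big\}=\mathbb E_s\Big\{f(X_j)\prod_{i\le j}\ell_i\lambda_i;\,\bigcap_{i\le j}C_i\Big\}.\tag{10}$$
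This is trivial for $j=0$. Assume it for $j-1$. Let $f'$ be the function of $X_{j-1}$ obtained by integrating $f1_{C_j}$, first over $A_j$ using $p_j$, and then over $(L_j,U_j)$ using $N_{j-1}$. The left side of (10) equals
$$\mathbb E_o\Big\{f'(X_{j-1});\,\bigcap_{i<j}C_i\Big\}=\mathbb E_s\Big\{f'(X_{j-1})\prod_{i<j}\ell_i\lambda_i;\,\bigcap_{i<j}C_i\Big\}.$$
Substitute (9) into $f'$. Since $N_{j-1}$ and $q_j$ are the kernels operating in regime $s$, we obtain the right side of (10). Finally, (8) follows because $O_k\setminus R_k\subseteq\bigcap_{i\le k}C_i$.

(b) By (4), $p_i(\ell_i=0\mid g,u)=0$, so $P_o(Z_k)=0$. On $\{\ell_i>0,\ 0<\lambda_i<\infty\}$ we have $q_i=(\ell_i\lambda_i)^{-1}p_i$. The same induction, with the regimes interchanged, shows that on $O_k\setminus Z_k$ the interventional distribution of $X_k$ has density $\prod_{i\le k}(\ell_i\lambda_i)^{-1}$ with respect to the observational one. ∎

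Thus, over the common histories, $R_k$ carries exactly the singular part of the observational distribution of $X_k$ relative to the interventional one. The event $Z_k$ plays the same role in the other direction. In particular, up to null sets, the values of $\rho_k$ and $\zeta_k$ on $O_k$ do not depend on the versions we have chosen.

**Theorem 5.1** *Assume (1) and (2), and fix a stage $k$. The following bounds hold for almost all common histories $h$.*

*(i) If there is irrelevance at stage $k$ in regime $s$, then $d_k(h)\le\rho_k(h)$.*

*(ii) If there is irrelevance at stage $k$ in regime $o$, then $d_k(h)\le\zeta_k(h)$.*

*(iii) If there is irrelevance at stage $k$ in both regimes, then $d_k(h)\le 1\{\rho_k(h)=1\}$.*

*Each bound is exact. There is a problem with the same two distributions of $X_k$, and with $L_{k+1}$ binary, that satisfies (1), (2) and the relevant hypothesis, and gives equality for almost all common histories.*

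*Proof* (i) By (6), the event $\{M_k(\cdot\mid X_k)\ne K_k^s(\cdot\mid H_k)\}$ is $P_s$-null. By (8), it meets $O_k\setminus R_k$ in a $P_o$-null set. Splitting the integral (3), we find that for almost all common $h$,
$$K_k^o(\cdot\mid h)=\{1-\rho_k(h)\}K^s_k(\cdot\mid h)+\int_{\{u:(h,u)\in R_k\}}M_k(\cdot\mid h,u)\,\pi_k^o(du\mid h).\tag{11}$$
The last term is a measure of total mass $\rho_k(h)$, so $d_k(h)\le\rho_k(h)$.

(ii) Interchange the regimes in this argument, using Lemma 5.1(b).

(iii) By irrelevance in regime $o$, the last term of (11) equals $\rho_k(h)K_k^o(\cdot\mid h)$ for almost all common $h$. Hence $\{1-\rho_k(h)\}\,d_k(h)=0$.

For exactness, leave the problem unchanged up to $A_k$. Let $L_{k+1}$ be the indicator of an event determined by $X_k$, the same in both regimes, and make all later variables constant. Then (1) and (2) hold.

For (i), use the event $O_k\cap R_k$. By Lemma 5.1(a), $L_{k+1}=0$ a.s. $[P_s]$. So there is irrelevance in regime $s$, and $d_k=\rho_k$ almost everywhere on $O_k$.

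For (ii), use $Z_k$. Now $L_{k+1}=0$ a.s. $[P_o]$, and $d_k=\zeta_k$ almost everywhere on $O_k$.

For (iii), use $O_k\cap R_k\cap\{\rho_k=1\}$. Again $L_{k+1}=0$ a.s. $[P_s]$. Under $P_o$ it is almost surely the indicator of $O_k\cap\{\rho_k=1\}$, which is a function of $H_k$. So irrelevance holds in both regimes, and the bound is attained. ∎

These constructions leave the earlier stages untouched and make the later ones trivial. They therefore preserve irrelevance at any other stage where it held. The device of altering a response on a set that is null in only one regime underlies the counter-example of Dawid and Constantinou. Chen (2026, Theorem 3.7) uses a similar device to show that absolute continuity is needed in the causal calculus.

Given the two distributions of $X_k$, say that a hypothesis *guarantees* stability at stage $k$ if stability holds in every problem that has those distributions and satisfies the hypothesis. Lemma 3.1 and Theorem 5.1 yield the following.

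**Corollary 5.1** *Irrelevance at stage $k$ in regime $s$ guarantees stability at that stage if and only if*
$$P_o(O_k\cap R_k)=0.\tag{12}$$
*For irrelevance in regime $o$, the necessary and sufficient condition is $P_s(O_k\cap Z_k)=0$. For irrelevance in both regimes, it is that $\rho_k(h)<1$ for almost all common $h$.*

Since $P_o(Z_k)=0$, extended positivity implies the second condition, and we recover the result of Dawid and Didelez. The three conditions are distinct. In Counter-example 4.1 with $\alpha<1$, we have $\rho_1=\alpha$ and $\zeta_1=\gamma$. When both are positive, irrelevance in either regime alone is insufficient, but irrelevance in both is enough.

### 5.2 Sufficient conditions

Criterion (12) can often be verified without calculation.

**Theorem 5.2** *Assume (1), (2) and sequential irrelevance in regime $s$. Suppose that, for each $i$ and $P_o$-almost every value $g$ of $G_i$, at least one of the following holds:*

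*(a) the distribution $q_i(\cdot\mid g)$ is discrete;*

*(b) the observational distribution of $\overline U_i$ given $G_i=g$ is discrete;*

*(c) the distributions $p_i(\cdot\mid g,u)$, as $u$ varies, have densities with respect to one $\sigma$-finite measure, which may depend on $g$;*

*(d) in regime $o$, the variables $A_i$ and $\overline U_i$ have finite mutual information given $G_i=g$.*

*Then simple stability holds. In particular, it holds without further conditions if $s$ is non-randomized, or if the actions are discrete.*

*Proof* By (7) and (12), it suffices to show that $P_o(\ell_i=\infty,\lambda_i<\infty)=0$ for each $i$. Condition on $G_i=g$, and suppress $i$ and $g$. Let $\nu$ be the observational conditional distribution of $\overline U_i$, and put
$$J(du,da)=\nu(du)\,p(da\mid u).$$
For almost every $g$, the action marginal of $J$ is $\tilde p$. We must show that $J(\ell=\infty,\lambda<\infty)=0$.

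Under (a), let $D$ be a countable set carrying $q$. By (4), $\tilde p$ gives no mass to $\{\lambda<\infty\}\setminus D$. It also gives no mass to the set of points of $D$ that are not atoms of $\tilde p$. So, $J$-almost surely, $\lambda<\infty$ implies that the action is an atom of $\tilde p$. At such an atom $\ell<\infty$ for every $u$, again by (4).

For the other cases, note that $\{\ell=\infty\}$ is null for $\nu\times\tilde p$. It is therefore enough that $J\ll\nu\times\tilde p$. Under (d) this is part of the definition of finite mutual information. Under (b) it follows from $\nu(\{u\})\,p(\cdot\mid u)\le\tilde p$.

For (c), we observe that, for any probability measure $\mu$ and measurable $f\ge0$,
$$J'(du,da):=f(u,a)\,\nu(du)\,\mu(da)\le J\quad\Longrightarrow\quad J'\ll\nu\times\tilde p.\tag{13}$$
Indeed, put $\tilde f(a)=\int f(u,a)\,\nu(du)$. The action marginal of $J'$ is $\tilde f\mu\le\tilde p$. Also $J'$ is carried by $\{0<\tilde f<\infty\}$, where it has density $f/\tilde f$ with respect to $\nu\times\tilde f\mu$. This proves (13). Under (c), we may take the dominating measure to be a probability $\mu$. Then (4) supplies a jointly measurable density, and (13) applies with $J'=J$. ∎

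The property $J\ll\nu\times\tilde p$ is familiar as domination of a Bayesian experiment, and its derivation from (c) is standard in that setting (Florens et al. 1990; Macci 1997).

The theorem of Dawid and Constantinou is the case in which all variables are discrete, so that (a), (b) and (c) all hold. Theorem 5.2 needs just one of these, possibly a different one at each stage and history, and it places no restriction on the $L_i$.

Case (a) covers discrete treatments with continuous covariates. It also covers rules such as "stop treatment or repeat the last dose", when these choices occur with positive probability. If a fixed dose is compared with a purely continuous observed dose, the common histories form a null set and stability is vacuous. The informative comparisons are then with continuously randomized strategies, to which (b)–(d) apply.

### 5.3 Continuous responses

When (12) fails, stability can only be secured by restricting the responses. The next condition does so, while leaving the actions in both regimes entirely free.

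**Condition 5.1 (Continuous response)** The $L_i$ and $U_i$ take values in Polish spaces, and the kernels $N_k$ can be chosen so that $u\mapsto N_k(\cdot\mid h,u)$ is weakly continuous for each $h$.

Gill and Robins (2001) use continuity in the *recorded* history to select versions of conditional distributions for $G$-computation. Condition 5.1 concerns only the unobservable variables. The difficulty in using it is that weak continuity need not survive conditioning on $L_{k+1}$. We overcome this with a fact from the theory of stable convergence (cf. Jacod and Mémin 1981), whose short proof we include.

**Lemma 5.2** *Let $\theta(\cdot\mid l)$ be a kernel between Polish spaces, and let $\Gamma=\{(l,z):z\in\operatorname{supp}\theta(\cdot\mid l)\}$. Then $\Gamma$ is measurable. Suppose that probability measures $\mu_m$ converge weakly to $\mu$, all have the same first marginal $K$, and satisfy $\mu_m(\Gamma)=1$. Then $\mu(\Gamma)=1$.*

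*Proof* Let $(V_j)$ be a countable base of the second space, and put $B_j=\{l:\theta(V_j\mid l)=0\}$. The complement of $\Gamma$ is $\bigcup_jB_j\times V_j$. Given $\eta>0$, choose an open $B'\supseteq B_j$ with $K(B'\setminus B_j)<\eta$. By the portmanteau theorem,
$$\mu(B_j\times V_j)\le\mu(B'\times V_j)\le\liminf_m\mu_m(B'\times V_j)\le\eta.$$
So each $B_j\times V_j$ is $\mu$-null. ∎

**Theorem 5.3** *Assume (1), (2), sequential irrelevance in regime $s$, and Condition 5.1. Then simple stability holds.*

*Proof* Let $\theta_k(\cdot\mid g)$ be the distribution of $\overline U_k$ given $G_k=g$ in regime $s$, and let $S_k(g)$ be its support. By (2), $\theta_k(\cdot\mid g)$ also serves given $H_k=(g,a)$. For each $h$, let $T_k(h)$ be the set of $u$ such that
$$M_k(\cdot\mid h,u)=K^s_k(\cdot\mid h)\tag{14}$$
and, if $k<n$,
$$N_k\big(\{(l,v):(u,v)\in S_{k+1}(h,l)\}\ \big|\ h,u\big)=1.\tag{15}$$
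These requirements define a measurable set of pairs $(h,u)$.

We first show that $T_k(h)$ is closed. Suppose $u_m\in T_k(h)$ and $u_m\to u$. Let $\mu_m$ be the distribution of $(l,(u_m,v))$ when $(l,v)$ is drawn from $N_k(\cdot\mid h,u_m)$. By Condition 5.1, $\mu_m$ converges weakly to the corresponding distribution for $u$. Every $\mu_m$ has first marginal $K_k^s(\cdot\mid h)$, so (14) passes to the limit. By Lemma 5.2, applied to $\theta_{k+1}(\cdot\mid h,l)$, so does (15).

Next, $\overline U_k\in T_k(H_k)$ a.s. $[P_s]$. Here (14) holds by irrelevance, and (15) holds because $\overline U_{k+1}\in S_{k+1}(G_{k+1})$ a.s. $[P_s]$. Hence
$$D_k=\{h=(g,a):\theta_k(T_k(h)\mid g)<1\}$$
is $P_s$-null. A closed set of probability one contains the support, so
$$S_k(g)\subseteq T_k(h)\quad\text{whenever }h=(g,a)\notin D_k.\tag{16}$$

Let $F_k=\{H_j\notin D_j\text{ for all }j\le k\}$. We claim that $\overline U_k\in T_k(H_k)$ a.s. $[P_o]$ on $F_k$. Since $(L_1,U_1)$ has the same distribution in both regimes, $U_1\in S_1(G_1)$ a.s. $[P_o]$, and (16) gives the claim for $k=1$. Suppose it holds for some $k<n$. As $N_k$ also operates in regime $o$, (15) gives $\overline U_{k+1}\in S_{k+1}(G_{k+1})$ a.s. $[P_o]$ on $F_k$. Then (16) gives the claim for $k+1$.

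The event $F_k$ is determined by $H_k$. So the claim, with (3) and (14), shows that $d_k(H_k)=0$ a.s. $[P_o]$ on $F_k$. Since $P_s(F_k)=1$, this covers almost all common histories, and Lemma 3.1 completes the proof. ∎

### 5.4 All strategies at once

Definition 3.1 follows Dawid and Constantinou in comparing $o$ with one strategy at a time. Dawid and Didelez (2010) ask for more, namely one version that is valid in all regimes. This stronger conclusion can be obtained from irrelevance under a single strategy. Let $s_o$ be the control strategy with $q_i=\tilde p_i$, which imitates observed practice using only the recorded history.

**Corollary 5.2** *Suppose that the same kernels $N_k$ operate in regime $o$ and under every control strategy, and that the hypotheses of Theorem 5.2 or 5.3 hold for $s_o$. Then, for each $k$, one kernel gives the distribution of $L_{k+1}$ given $H_k$ in regime $o$ and under every control strategy.*

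*Proof* A kernel into a product of standard Borel spaces factorizes into a marginal kernel and a jointly measurable conditional kernel (Kallenberg 2017, Theorem 1.25 and Corollary 1.26). Starting from a trivial $\theta_0^*$, we can thus define $K_k^*$ and $\theta_{k+1}^*$ recursively by
$$\theta^*_k(du\mid g)\,N_k(dl,dv\mid h,u)=K_k^*(dl\mid h)\,\theta^*_{k+1}(du,dv\mid h,l),\qquad h=(g,a).$$
No strategy enters this definition. Under any control strategy, if $\theta_k^*$ is the distribution of $\overline U_k$ given $G_k$, then by (2) it also serves given $H_k$. The display then identifies $K_k^*$ and $\theta_{k+1}^*$ as the distributions of $L_{k+1}$ given $H_k$ and of $\overline U_{k+1}$ given $G_{k+1}$. By induction, $K_k^*$ is valid under every control strategy.

Now simple stability holds between $o$ and $s_o$, and these regimes share the kernels $\tilde p_i$. They therefore give the domain variables the same joint distribution, so $K_k^*$ is also valid in regime $o$. ∎

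## 6 Approximate irrelevance

Irrelevance will seldom hold exactly. We measure its failure at stage $k$ by
$$\beta_k=\mathbb E_s\,\|M_k(\cdot\mid X_k)-K^s_k(\cdot\mid H_k)\|,$$
which vanishes precisely when (6) holds for $r=s$. Let $\widehat P$ be the distribution of the domain variables produced by $G$-computation, that is, by combining the kernels $K_k^o$ $(0\le k\le n)$ with the $q_i$.

**Theorem 6.1** *Assume only (1) and (2).*

*(i) For every $t>0$,*
$$\mathbb E_o\{d_k(H_k);O_k\}\le \tfrac12t\beta_k+P_o(O_k\cap\{W_k>t\}).$$

*(ii) Let $s$ be non-randomized, prescribing $A_i=s_i(G_i)$, and put $e_i=\tilde p_i(\{s_i(G_i)\}\mid G_i)$. Suppose there are constants $c_k>0$ with $e_1\cdots e_k\ge c_k$ a.s. $[\widehat P]$. Then, as distributions of the domain variables,*
$$\|\widehat P-P_s\|\le\frac12\sum_{k=1}^n\frac{\beta_k}{c_k}.$$
*The factor $\frac12$ cannot be reduced.*

*Proof* Let $B(h)$ be the set on which the likelihood ratio of $K_k^o(\cdot\mid h)$ to $K_k^s(\cdot\mid h)$ exceeds 1, and put
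$$\psi=M_k(B(H_k)\mid X_k)-K_k^s(B(H_k)\mid H_k).$$
Then $|\psi|\le1$ and $\mathbb E_s|\psi|\le\beta_k$. By (3), $\mathbb E_s\psi=0$ and $\mathbb E_o(\psi\mid H_k)=d_k(H_k)$. So any variable $V$ with values in $[0,t]$ satisfies
$$\mathbb E_s(V\psi)=\mathbb E_s\{(V-\tfrac12t)\psi\}\le\tfrac12t\beta_k.\tag{17}$$

(i) The left side equals $\mathbb E_o(\psi;O_k)$. The part over $\{W_k>t\}$ is at most $P_o(O_k\cap\{W_k>t\})$. By (8), the remainder is $\mathbb E_s(V\psi)$, where $V=W_k$ on $O_k\cap\{W_k\le t\}$ and $V=0$ elsewhere. Now apply (17).

(ii) Let $I_k$ be the event that $A_i=s_i(G_i)$ for all $i\le k$, and put
$$V_k=\prod_{i\le k}p_i(\{s_i(G_i)\}\mid G_i,\overline U_i)\in[0,1].$$
The restriction of $p_i$ to the prescribed action is $q_i$ multiplied by the $i$th factor of $V_k$. The restriction of $\tilde p_i$ is $e_iq_i$. The induction used for (10) therefore gives, for bounded measurable $f$,
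$$\mathbb E_o\{f(X_k);I_k\}=\mathbb E_s\{V_kf(X_k)\},\qquad \mathbb E_o\{f(H_k);I_k\}=\widehat{\mathbb E}\{e_1\cdots e_k\,f(H_k)\}.$$
Together with (17), these yield
$$c_k\,\widehat{\mathbb E}\,d_k(H_k)\le\mathbb E_o\{d_k(H_k);I_k\}=\mathbb E_o(\psi;I_k)=\mathbb E_s(V_k\psi)\le\tfrac12\beta_k.$$
Since $K_0^s=K_0^o$, we can pass from $P_s$ to $\widehat P$ by replacing $K_k^s$ with $K_k^o$ for $k=1,\ldots,n$ in turn. At the $k$th replacement, $H_k$ already has its distribution under $\widehat P$, so the joint distribution moves by at most $\widehat{\mathbb E}\,d_k(H_k)$. Summing proves the bound.

For equality, take $n=1$, with $L_1$ constant and $U$ binary, equal to 1 with probability $c\in(0,1)$. Let $A=U$ in regime $o$, $A=1$ in regime $s$, and $Y=U$ in both. Then $e_1=c$, $\beta_1=2c(1-c)$ and $\|\widehat P-P_s\|=1-c$. ∎

As $t\to\infty$, the last term in (i) decreases to $P_o(O_k\cap R_k)$. So under (12), approximate irrelevance gives approximate stability, uniformly over the response kernel $M_k$. The constants $c_k$ in (ii) involve recorded variables only. Both bounds also add information in the wholly discrete case.

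## 7 Conclusion

Discreteness enters the theorem of Dawid and Constantinou only by ruling out revealing actions along the histories common to the two regimes. Their absence is necessary and sufficient for irrelevance in the interventional regime to guarantee stability, and their conditional probability is the exact worst-case departure from it. A failure requires a strategy with a non-atomic random component, non-discrete unobservable variables, undominated observational assignment and a discontinuous response, all in the same problem.

These results concern the derivation of simple stability. Identifying the consequence of a strategy from data still calls for positivity in the domain variables, or for modelling assumptions in its place.

## A Appendix: The need for discrete strategies or domination

Condition (a) of Theorem 5.2 involves only the strategy, and condition (c) only the observational assignment. We now determine the weakest sufficient condition of each kind, the second in the case of a single stage.

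### A.1 Conditions on the strategy

Fix the spaces of the domain variables, each of $L_2,\ldots,L_{n+1}$ having at least two possible values, labelled 0 and 1. Fix also the kernels $(q_i)$. Call $g=(\overline l_k,\overline a_{k-1})$ *attainable* if $q_i(\{a_i\}\mid\overline l_i,\overline a_{i-1})>0$ for all $i<k$.

**Theorem A.1** *Sequential irrelevance in regime $s$ implies simple stability, in every problem satisfying (1) and (2) with this strategy, if and only if $q_k(\cdot\mid g)$ is discrete for every $k$ and every attainable $g$.*

*Proof* Suppose the condition holds. By induction, $G_k$ is attainable a.s. $[P_s]$. On the measurable set of unattainable histories we may thus replace $q_k$ by a point mass without changing $P_s$. Theorem 5.2(a) then applies.

Conversely, suppose $q_k(\cdot\mid g)$ is not discrete at some attainable $g$, and let $\nu$ be its non-atomic part, normalized. In both regimes, fix $L_1,\ldots,L_k$ at their values in $g$, and draw $U_k$ from $\nu$ independently of the past. Let $L_{k+1}$ indicate $\{A_k=U_k\}$, and make all other non-action variables constant. In regime $o$, take the first $k-1$ actions as in $g$, put $A_k=U_k$, and make later actions constant.

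Then $L_{k+1}=1$ a.s. $[P_o]$. In regime $s$, $A_k$ is independent of the non-atomic $U_k$, so $L_{k+1}=0$ almost surely. Every $L_i$ is degenerate in each regime, so sequential irrelevance holds in both. But $P_s(G_k=g)>0$ and $\nu\ll q_k(\cdot\mid g)$, whence $P_o(O_k)=1$. As $d_k=1$ almost everywhere on $O_k$, stability fails. ∎

### A.2 Conditions on the observational assignment

Let $n=1$ with $L_1$ constant, and fix the kernel $p_u=p(\cdot\mid u)$. For a probability measure $\mu$ on the action space, let
$$\operatorname{sing}(p_u,\mu)=\sup\{p_u(B):\mu(B)=0\},$$
the mass of the part of $p_u$ singular to $\mu$. Define
$$\delta=\inf_\mu\,\sup_u\,\operatorname{sing}(p_u,\mu).$$
The infimum is attained by a countable mixture of a minimizing sequence. So $\delta=0$ exactly when condition (c) holds.

**Theorem A.2** *The supremum of $\mathbb E_o\{d_1(H_1);O_1\}$, over all distributions of $U$, all control strategies, and all responses satisfying (1) and irrelevance in regime $s$, equals $\delta$. In particular, simple stability holds in all these problems if and only if the family $(p_u)$ is dominated.*

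The lower bound uses a Cantor construction in the manner of Mycielski (1964). For related results on families of singular measures, see Mauldin et al. (1983).

*Proof* Let $\nu$ be the distribution of $U$, and $\tilde p=\int p_u\,\nu(du)$. By Theorem 5.1(i), the expectation is at most
$$P_o(R_1)=\int\operatorname{sing}(p_u,\tilde p)\,\nu(du).\tag{18}$$
The same theorem shows that this value is attained when $q=\tilde p$, since then $P_o(O_1)=1$. It remains to maximize (18) over $\nu$.

Given $\mu$, let $f(u,\cdot)$ be a jointly measurable density of the part of $p_u$ that is absolutely continuous with respect to $\mu$. By (13), the corresponding part $J'$ of the joint distribution gives $R_1$ no mass. Hence $P_o(R_1)\le\sup_u\operatorname{sing}(p_u,\mu)$, and (18) is at most $\delta$.

For the reverse inequality, suppose $0\le c<\delta$. Fix a countable algebra $\mathcal B$ generating the measurable sets of actions. A Borel map from a Polish space into a second countable space becomes continuous under some finer Polish topology with the same Borel sets (Kechris 1995, Theorem 13.11). We may therefore give the space of $U$ a complete separable metric under which $u\mapsto p_u(B)$ is continuous for all $B\in\mathcal B$.

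Call a set $V$ *small* if some $\mu$ satisfies $\operatorname{sing}(p_u,\mu)\le c$ for all $u\in V$. By mixing, a countable union of small sets is small. By second countability, so is the union of all small open sets. The whole space is not small. Hence the complement $F$ of this union is closed and non-empty, and no non-empty relatively open subset of $F$ is small. We work within $F$ from now on.

Consider non-empty open sets $V_1,\ldots,V_N$, with $N\ge2$, and let $\eta>0$. We can shrink them to non-empty open sets, and find $B_1,\ldots,B_N\in\mathcal B$, so that
$$p_u(B_j)>c\quad(u\in V_j),\qquad p_u(B_j)<\eta\quad(u\in V_i,\ i\ne j).\tag{19}$$
To see this, fix $j$, choose $u_i\in V_i$ for $i\ne j$, and let $\mu$ be the average of these $p_{u_i}$. As $V_j$ is not small, there are $u_j\in V_j$ and a $\mu$-null set $B$ with $p_{u_j}(B)>c$. Approximate $B$, in the measure $\sum_ip_{u_i}$, by $B_j\in\mathcal B$, so that the inequalities for $B_j$ hold at the chosen points. By continuity they hold on neighbourhoods of those points, to which we shrink the $V_i$. Treating each $j$ in turn gives (19).

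Now construct non-empty open sets $V_w$, indexed by finite binary words, starting from $V_\emptyset=F$. For each word $w$ of length $m$, choose $V_w$ of diameter at most $2^{-m}$, with closure inside the set attached to its parent word. Then shrink these $2^m$ sets to satisfy (19) with $\eta=2^{-m}$, obtaining sets of actions $B_w$.

For an infinite binary sequence $z$, write $z|m$ for its first $m$ digits. By completeness, $\bigcap_mV_{z|m}$ is a single point $u(z)$, which depends continuously on $z$. Let $\nu$ be the distribution of $u(z)$ when $z$ is generated by fair coin tosses. For a word $w$ of length $m$, (19) gives
$$\tilde p(B_w)\le 2^{-m}+2^{-m}.$$
For each $z$, the set $\limsup_mB_{z|m}$ is therefore $\tilde p$-null, by the Borel–Cantelli lemma. Its probability under $p_{u(z)}$ is at least $c$, because $p_{u(z)}(B_{z|m})>c$ for every $m$. Thus (18) is at least $c$. Letting $c\uparrow\delta$ completes the proof. ∎
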